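# Finite-Sample Bounds for Importance Sampling Squared against Pseudo-Marginal Metropolis–Hastings with the Same Independent Proposal

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling squared (IS²) and pseudo-marginal Metropolis–Hastings (PMMH) can be run on the same $M$ independent parameter draws and likelihood estimates. Experiments and asymptotic theory both favor IS². We study how far this ranking extends to finite $M$ when the chain starts at the first draw. We assume only that the likelihood estimates are positive and that the test function is square integrable under the proposal.

Without burn-in, the variance of IS² is at most $25/8$ times that of PMMH, and no constant below $3$ is valid for all $M$. For the mean squared error there is no such constant. If the chain discards $B\le M/2$ states, the worst-case ratio is $\frac12\log\{(M+1)/(B+1)\}+O(1)$, uniformly in $M$ and $B$. The lower bounds hold for every fixed law of the log-likelihood error. The proofs represent the chain exactly through the cycles of a random permutation.

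When the log-likelihood error $z$ is independent of the parameters and $\mathbb E e^{2z}<\infty$, we also find the exact factor by which IS² is guaranteed to reduce the asymptotic variance. This factor is always less than two.

## 1 Introduction

Many latent variable models have a likelihood that cannot be evaluated but can be estimated without bias. Given a proposal for the parameters, the estimates can be used in two ways. The IS² method of Tran, Scharth, Pitt and Kohn (2013) puts them into self-normalized importance weights. The PMMH method (Beaumont, 2003; Andrieu and Roberts, 2009) puts them into an acceptance ratio.

Tran et al. argue in favor of IS². Using the same independent proposal for both methods, they report mean squared errors that are 65–89% lower for IS² in a panel data application. Our article asks how much of this advantage can be guaranteed.

The existing theory is mainly asymptotic. Deligiannidis and Lee (2018) show that self-normalized importance sampling has an asymptotic variance no larger than that of the independent Metropolis–Hastings sampler, and this applies to IS² and PMMH on the extended space. Franks and Vihola (2020) give more general orderings of asymptotic variances. These results can say little about a run of realistic length, because the moments of the weights that they involve grow exponentially with the variance of the log-likelihood estimate, or are infinite.

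At finite $M$ the picture is different. Deligiannidis, Jacob, Khribch and Wang (2024) compare biases under moment conditions on the weights and find that the chain has the smaller bias. It is also known that conditioning a stationary chain on its unordered draws reduces its variance (see Atchadé and Perron, 2005; Tjelmeland, 2004). That argument needs an exact posterior draw to start from. We know of no finite-sample comparison of the variances or mean squared errors of the two methods that holds for all targets and proposals.

We give such comparisons for a chain started at the first proposal, with no moment condition on the weights.

First, PMMH without burn-in can have a smaller variance than IS², but never by a factor of more than $25/8$. The best constant is at least $3$ (Theorem 1).

Second, the ratio of mean squared errors can be unbounded. For a burn-in of $B\le M/2$ steps, we determine its worst case up to an additive constant. It is $\frac12\log\{(M+1)/(B+1)\}$, so discarding a fixed fraction of the run keeps the ratio bounded (Theorem 2).

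Third, when the log-likelihood error is independent of the parameters and the likelihood estimate has finite variance, we replace the constant $1$ in the asymptotic ordering by the best possible constant (Theorem 3). It is less than $2$. Reductions of the size seen by Tran et al. therefore cannot be guaranteed, even asymptotically.

The first two results use a version of the chain that runs around a circle. Neal (1999) introduced circularly coupled chains, and Jacob, Robert and Smith (2011) averaged the independence sampler over permutations of its proposals. We show that the occupation measure of the ordinary chain has the same law as that of circular chains placed on the cycles of a uniform random permutation. The combinatorial device is the one behind the identity of Spitzer (1956). We then show that IS² is the conditional mean of the circular chain under a change of measure with small variance. We also use the mixture structure of the independence sampler found by Liu (1996) and Smith and Tierney (1996), and prove the form of it that we need.

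## 2 The two estimators

This section sets out the methods. Let $\pi(\theta)\propto p(\theta)p(y|\theta)$ be the posterior and $g$ the proposal density. The goal is to estimate $\tau=\mathbb E_\pi(\varphi)$, which we take to be finite.

A *draw* $x$ consists of $\theta\sim g$ and the random numbers used to compute a likelihood estimate $\hat p(y|\theta)$. Its weight is
$$W(x)=\frac{p(\theta)\,\hat p(y|\theta)}{g(\theta)}.$$
Let $x_1,\dots,x_M$ be independent draws with common law $\nu$. Write $W_i=W(x_i)$ and $\varphi_i=\varphi(\theta_i)$, and regard $\varphi$ also as a function of $x$.

**Assumption 1.** $0<W<\infty$ almost surely, and $\mathbb E_g(\varphi^2)<\infty$.

The IS² estimator is
$$\hat\varphi_{\rm IS^2}=\frac{\sum_{i=1}^M W_i\varphi_i}{\sum_{i=1}^M W_i}.$$

**Algorithm 1 (PMMH with an independent proposal).** Generate independent uniform variables $U_1,\dots,U_M$ on $(0,1)$ and put $V_i=W_i/U_i$.

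1. Set $X_1=x_1$.
2. For $i=2,\dots,M$, set $X_i=x_i$ if $V_i\ge W(X_{i-1})$, and $X_i=X_{i-1}$ otherwise.

Step 2 is the usual acceptance rule. With a burn-in of $B$ steps and $n=M-B$, the estimator is
$$\hat\varphi_{\rm PM}=\frac1n\sum_{i=B+1}^M\varphi(X_i).$$
Both methods use $M$ likelihood estimates. We write $\mathbb V$ for variance and ${\rm MSE}$ for mean squared error about $\tau$.

The upper bounds in Theorems 1 and 2 need only Assumption 1. They therefore cover exact likelihoods, particle filter estimates that are positive, and errors whose law depends on $\theta$. The lower bounds already hold in the following more restrictive setting.

**Assumption 2.** The error $z=\log\hat p(y|\theta)-\log p(y|\theta)$ is finite and independent of $\theta$, and $\mathbb E e^z=1$.

Tran et al. base their tuning rules on the case $z\sim N(-\sigma^2/2,\sigma^2)$.

## 3 Comparing IS² and PMMH

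The proofs for this section are in the Appendix, except for the lower bounds in Theorems 1 and 2, which are established in section 4.1.

### 3.1 Running the chain around a circle

Place the pairs $(x_1,V_1),\dots,(x_t,V_t)$ around a circle. A *periodic run* assigns one of these draws to each position as its state, in such a way that the rule in step 2 of Algorithm 1 holds at every position, with indices taken modulo $t$.

Because $V_i\ge W_i$, the position with the largest $V_i$ is accepted from every state. So is any position with the largest $W_i$. Hence there is exactly one periodic run, and it can be computed by starting at either of these positions.

Let $C_t$ be the average of $\varphi$ over the $t$ states of the periodic run, and put $\mu_t=\mathbb E C_t$.

**Proposition 1.** Under Assumption 1, if $B=0$ then
$$M^2\,\mathbb V(\hat\varphi_{\rm PM})=\sum_{t=1}^M t\,\mathbb V(C_t)+\frac12\sum_{\substack{1\le t,u\le M\\ t+u>M}}(\mu_t-\mu_u)^2. \tag{1}$$

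To connect $C_t$ with IS², let $\mathcal A$ be the set of positions at which the periodic run accepts. Let $W_j^-$ be the weight of its state just before position $j$, and define
$$\Gamma_t=\sum_{j\in\mathcal A}\max(W_j,W_j^-).$$
Let $\mathcal S_t$ denote the first $t$ draws with their order forgotten.

**Proposition 2.** Suppose that Assumption 1 holds. Let $W_+$ and $W_*$ be the sum and the maximum of $W_1,\dots,W_t$. Then

(i) $\mathbb E(\Gamma_t\mid\mathcal S_t)=W_+$ and $\mathbb V(\Gamma_t\mid\mathcal S_t)\le W_*(W_+-W_*)$;

(ii) $\mathbb E(\Gamma_tC_t\mid\mathcal S_t)=\sum_{j=1}^tW_j\varphi_j$.

Thus, given $\mathcal S_M$, the IS² estimator is the mean of $C_M$ under the density $\Gamma_M/W_+$. This density has variance at most $1/4$, however uneven the weights are.

### 3.2 The variance for a fixed number of draws

**Theorem 1.** Suppose that Assumption 1 holds.

(i) If $B=0$, then for every $M\ge1$,
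$$\mathbb V(\hat\varphi_{\rm IS^2})\le\frac{25}{8}\,\mathbb V(\hat\varphi_{\rm PM}).$$

(ii) If $0\le B\le M/2$, then $\mathbb V(\hat\varphi_{\rm IS^2})\le40\,\mathbb V(\hat\varphi_{\rm PM})$.

(iii) Fix $M$, take $B=0$, and fix any law for $z$ allowed by Assumption 2. Over targets and proposals on $(0,1)$ and bounded $\varphi$,
$$\sup\frac{\mathbb V(\hat\varphi_{\rm IS^2})}{\mathbb V(\hat\varphi_{\rm PM})}\ge\frac{6M^2}{(M+1)(2M+1)}.$$

The last expression tends to $3$. The constant in (i) is therefore within about 4% of the best possible, and the asymptotic ordering fails at every $M\ge2$.

### 3.3 The mean squared error and the effect of burn-in

Define
$$\Lambda=\log\frac{M+1}{B+1}.$$

**Theorem 2.** Let $M\ge1$ and $0\le B\le M/2$.

(i) Under Assumption 1,
$${\rm MSE}(\hat\varphi_{\rm IS^2})\le\left(\tfrac12\Lambda+115\right){\rm MSE}(\hat\varphi_{\rm PM}).$$

(ii) For any law of $z$ allowed by Assumption 2, there are a target and a proposal on $(0,1)$ and a bounded $\varphi$ such that ${\rm MSE}(\hat\varphi_{\rm PM})>0$ and
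$${\rm MSE}(\hat\varphi_{\rm IS^2})\ge\left(\tfrac12\Lambda-2\right){\rm MSE}(\hat\varphi_{\rm PM}).$$

The coefficient $\frac12$ is exact. We have not tried to optimize the constants $40$ and $115$.

**Remark 1.** Both theorems give the two methods the same information. No such bounds hold if the chain alone receives an exact posterior draw as its starting point; see section 4.1. Tran et al. start their chain by resampling IS² output, so Theorems 1 and 2 do not describe their experiment literally.

### 3.4 The guaranteed asymptotic gain

Suppose that Assumption 2 holds and $\mathbb Ee^{2z}<\infty$. Put $w=\pi/g$ and $\psi=\varphi-\tau$. By Theorem 1 of Tran et al., the asymptotic variance of IS² is
$$v_{\rm IS^2}=\mathbb E(e^{2z})\,\mathbb E_g(w^2\psi^2).$$
Let $v_{\rm PM}$ be the asymptotic variance of the stationary PMMH chain. Define
$$a(s)=\mathbb E\min(e^z,s),\qquad h(s)=\frac2{a(s)}-\frac1s,\qquad c=\inf_{t>0}\frac{\mathbb E\{e^{2z}h(te^z)\}}{\mathbb Ee^{2z}}. \tag{2}$$

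**Theorem 3.** Fix a law for $z$ that satisfies Assumption 2 and $\mathbb Ee^{2z}<\infty$. Consider all $(\pi,g,\varphi)$ with $w>0$, $\mathbb E_\pi\psi^2<\infty$ and $0<v_{\rm IS^2}<\infty$.

(i) The infimum of $v_{\rm PM}/v_{\rm IS^2}$ is $c$, and the supremum is infinite.

(ii) $1\le c<2$.

(iii) If $z\sim N(-\sigma^2/2,\sigma^2)$, then $c\ge2-4e^{-\sigma^2/4}$.

**Remark 2.** Theorem 3 is closer to existing work than the other two. Its first step is a holding-time bound of the kind obtained from the jump chain by Doucet et al. (2015) and Deligiannidis and Lee (2018). The value $t=1$ in (2) corresponds to the perfect proposal analyzed by Pitt et al. (2012). When $z=0$ we have $c=1$, which is the known ordering.

## 4 Examples

### 4.1 A sharply peaked likelihood

This example proves Theorem 1(iii) and Theorem 2(ii). Let the prior and the proposal be uniform on $(0,1)$, and let $p(y|\theta)\propto e^{-K\theta}$. Then $W_i\propto\exp(-K\theta_i+z_i)$. Put $\xi_t=\min(\theta_1,\dots,\theta_t)$.

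As $K\to\infty$ with $M$ fixed, the ratio of any two different weights tends almost surely to $0$ or $\infty$. For bounded $\varphi$ it follows that
$$\hat\varphi_{\rm IS^2}\to\varphi(\xi_M),\qquad \hat\varphi_{\rm PM}\to\frac1n\sum_{t=B+1}^M\varphi(\xi_t), \tag{3}$$
almost surely and in mean square.

*The variance.* Take $B=0$ and $\varphi=\mathbf 1\{\theta\le\epsilon\}$. The two limits in (3) have variances
$$M\epsilon+O(\epsilon^2)\qquad\text{and}\qquad\epsilon\sum_{k=1}^M(k/M)^2+O(\epsilon^2).$$
Letting $\epsilon\to0$ proves Theorem 1(iii).

For this $\varphi$, a stationary chain has mean squared error at most $\mathbb V_\pi(\varphi)$, which tends to zero as $K\to\infty$. The variance of IS² does not tend to zero. This justifies Remark 1.

*The mean squared error.* Let
$$H=\sum_{t=B+1}^M\frac1{t+1}\ \ge\ \log\frac{M+2}{B+2}\ \ge\ \Lambda-\log2.$$
If $H<1$, the claimed factor is negative and there is nothing to prove. Otherwise take
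$$\varphi(\theta)=(1-n\theta/H)\,\mathbf 1\{\theta>\epsilon\}.$$
Let $K\to\infty$ and then $\epsilon\to0$. The posterior concentrates on $(0,\epsilon)$, so $\tau\to0$. The errors of IS² and PMMH converge in mean square to
$$1-\frac{n\xi_M}{H}\qquad\text{and}\qquad1-\frac1H\sum_{t=B+1}^M\xi_t .$$
Since $\mathbb E\xi_t=1/(t+1)$, the first limit has mean at least $1-1/H$, and the second has mean zero.

For $i\le j$, integrating $\mathbb P(\xi_i>r,\ \xi_j>s)$ over the unit square gives
$${\rm Cov}(\xi_i,\xi_j)=\frac{i}{(i+1)(j+1)(j+2)}.$$
Therefore
$$\mathbb V\Big(\sum_{t=B+1}^M\xi_t\Big)\le2\sum_{j=B+1}^M\frac{j}{(j+1)(j+2)}\le2H.$$
The limiting ratio of mean squared errors is at least
$$\frac H2\Big(1-\frac1H\Big)^2\ge\frac H2-1>\frac\Lambda2-2.$$
This proves Theorem 2(ii).

In this example neither method finds the posterior mode. PMMH does better because its start-up bias cancels the error from missing the mode. That bias accumulates over about $\Lambda$ time scales, and so it is nearly deterministic. Theorem 2(i) shows that no other mechanism does better by more than an additive constant.

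### 4.2 A perfect proposal with too few particles

The ranking can also reverse when both estimators are unbiased. Take $g=\pi$, a nonconstant $\varphi\in L^2(\pi)$, and $z\sim N(-\sigma^2/2,\sigma^2)$. The weights are then independent of the parameters, so $\mu_t=\tau$ for all $t$.

Let $\sigma\to\infty$ with $M$ fixed. Both $\hat\varphi_{\rm IS^2}$ and $C_t$ reduce to the value of $\varphi$ at their heaviest draw, so their variances tend to $\mathbb V_\pi(\varphi)$. For $B=0$, equation (1) gives
$$\frac{\mathbb V(\hat\varphi_{\rm IS^2})}{\mathbb V(\hat\varphi_{\rm PM})}\to\frac{2M}{M+1}.$$
Thus PMMH is almost twice as accurate as IS² when the noise is large relative to $M$. For the same noise, Theorem 3(iii) says that the asymptotic variances favor IS² by a factor of at least almost two.

### 4.3 The usual tuning values

For Gaussian $z$, with $\Phi$ the standard normal distribution function and $Z\sim N(0,1)$,
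$$a(s)=\Phi\Big(\frac{\log s}{\sigma}-\frac\sigma2\Big)+s\,\Phi\Big(-\frac{\log s}{\sigma}-\frac\sigma2\Big),\qquad c=\inf_{u\in\mathbb R}\mathbb E\,h(e^{u+\sigma Z}).$$
Tran et al. use $\sigma^2=0.17$ and $\sigma^2=1$ for their two panel models. Coarse numerical quadrature gives $c\approx1.5$ and $c\approx1.94$ respectively. The guaranteed reductions in asymptotic variance are thus about one third and just under one half. No proof relies on these numerical values.

## 5 Conclusions

With the same independent proposal and the same draws, IS² does not dominate PMMH in finite samples, but its possible loss is limited. For a chain started at the first draw without burn-in, the worst variance ratio lies between $3$ and $25/8$. With a burn-in of at most half the run, the worst ratio of mean squared errors is $\frac12\Lambda+O(1)$. Neither upper bound requires any moment of the weights.

We have not closed the gap between $3$ and $25/8$. Our results also do not cover proposals that depend on the current state, since the cycle representation uses the exchangeability of the draws.

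## Appendix A: Proofs

Write $S=\hat\varphi_{\rm IS^2}$ and $I=\hat\varphi_{\rm PM}$. The $V_i$ have a continuous distribution, so they are almost surely distinct.

Call $i$ a *record* if $V_i>V_j$ for all $j<i$. Cutting the sequence just before each record divides it into *blocks*. A record satisfies $V_i>V_j\ge W_j$ for all $j<i$, so Algorithm 1 always accepts it.

**Lemma 1.** Let $F$ be a real function of finite sequences of pairs $(x,V)$ that is invariant under rotation. Let $F_t$ be its value on $t$ independent pairs, assumed square integrable, and let $F'_u$ be an independent copy of $F_u$. Let $T=\sum_b|b|F(b)$, where the sum is over the blocks of $n$ independent pairs. Then
$$\mathbb V(T)=\frac12\sum_{\substack{1\le t,u\le n\\t+u>n}}\mathbb E(F_t-F'_u)^2. \tag{4}$$

*Proof.* Given the set of $n$ pairs, their order is uniform. Cutting an ordering before each record and reading each block as a cycle is a bijection from orderings to permutations of the set (Stanley, 2012, Proposition 1.3.1). Hence $T$ has the law of the corresponding sum over the cycles of a uniform permutation of $\{1,\dots,n\}$ that is independent of the pairs. Given this permutation, the terms of the sum are independent.

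A uniform permutation has on average $1/t$ cycles of length $t$. It has on average $1/(tu)$ ordered pairs of distinct cycles of lengths $t$ and $u$ if $t+u\le n$, and none otherwise. Therefore
$$\mathbb ET=\sum_{t=1}^n\mathbb EF_t,\qquad \mathbb ET^2=\sum_{t=1}^nt\,\mathbb EF_t^2+\sum_{t+u\le n}\mathbb EF_t\,\mathbb EF_u.$$
It follows that
$$\mathbb V(T)=\sum_tt\,\mathbb EF_t^2-\sum_{t+u>n}\mathbb EF_t\,\mathbb EF_u.$$
This equals (4), because for each $t$ exactly $t$ values of $u\le n$ satisfy $t+u>n$. ∎

**Proof of Proposition 1.** Each block begins with its largest $V$, which is accepted. The states of Algorithm 1 within a block are therefore those of the periodic run on that block. Apply Lemma 1 with $n=M$ and $F_t=C_t$, so that $T=MI$. Then expand
$$\mathbb E(C_t-C'_u)^2=\mathbb V(C_t)+\mathbb V(C_u)+(\mu_t-\mu_u)^2. \qquad ∎$$

**Proof of Proposition 2.** We first condition on the ordered draws.

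(i) Start the periodic run at a position of largest weight. This position contributes $W_*$ to $\Gamma_t$. Consider any later position $j$, reached with current weight $s\le W_*$. It contributes $\max(W_j,s)$ with probability $\min(1,W_j/s)$, and zero otherwise. Given the past, this contribution has mean $W_j$ and variance $W_j(s-W_j)_+\le W_jW_*$. The centered contributions are martingale differences, so summing proves (i).

(ii) Let $C^{(j)}$ be the average of $\varphi$ along the run that starts at $x_j$ and passes once through the other $t-1$ positions. Let $s_j$ be the weight of its final state. Neither $C^{(j)}$ nor $s_j$ depends on $U_j$.

By uniqueness of the periodic run, $j\in\mathcal A$ if and only if $V_j\ge s_j$. On this event $C_t=C^{(j)}$ and $W_j^-=s_j$. Since $\max(W_j,s_j)\min(1,W_j/s_j)=W_j$, integrating out $U_j$ gives
$$\mathbb E(\Gamma_tC_t\mid x_1,\dots,x_t)=\sum_{j=1}^tW_j\,\mathbb E(C^{(j)}\mid x_1,\dots,x_t).$$
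Now average over the $t!$ arrangements of the draws. The result is $W_+$ times the mean of $C^{(1)}$ when the arrangement is chosen with probability proportional to the weight in its first slot.

Carry out the run by keeping the current state in slot 1. At step $k$, swap slots 1 and $k$ if the proposal is accepted. Each step is a Metropolis move for this law on arrangements, and so it leaves the law invariant. Every state of the run therefore equals the $j$th draw with probability $W_j/W_+$. This proves (ii). ∎

**Proof of Theorem 1(i).** The estimators coincide if $M=1$, so let $M\ge2$. From now on $W_+=\sum_{j=1}^MW_j$. Put $Q=\sum_jW_j^2/W_+^2\in(0,1]$.

Given $\mathcal S_M$, each draw is among the first $t$ with probability $t/M$. Each pair of draws is among the first $t$ with probability at most $(t/M)^2$. The variance bound in Proposition 2(i) is at most $\sum_{i<j\le t}W_iW_j$. Hence
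$$\mathbb E\{\Gamma_t(C_t-\mu_t)\mid\mathcal S_M\}=\frac tMW_+(S-\mu_t)$$
and
$$\mathbb E(\Gamma_t^2\mid\mathcal S_M)\le\mathbb E\Big(\sum_{j\le t}W_j^2+3\sum_{i<j\le t}W_iW_j\ \Big|\ \mathcal S_M\Big)\le W_+^2\Big\{\frac tMQ+\frac32\frac{t^2}{M^2}(1-Q)\Big\}.$$
The Cauchy–Schwarz inequality now gives
$$(S-\mu_t)^2\le K_t\,\mathbb E\{(C_t-\mu_t)^2\mid\mathcal S_M\},\qquad K_t=\frac MtQ+\frac32(1-Q). \tag{5}$$

Let $N=\sum_{t=1}^Mt^{3/2}$, $\alpha_t=t^{3/2}/N$ and $\bar\mu=\sum_t\alpha_t\mu_t$. Then $S-\bar\mu=\sum_t\alpha_t(S-\mu_t)$. By (5) and a second use of Cauchy–Schwarz,
$$(S-\bar\mu)^2\le\Big(\sum_t\frac{\alpha_t^2K_t}{t}\Big)\sum_tt\,\mathbb E\{(C_t-\mu_t)^2\mid\mathcal S_M\}.$$
The first factor equals
$$N^{-2}\Big\{QM\sum_tt+\frac32(1-Q)\sum_tt^2\Big\}.$$
Both $M\sum_tt$ and $\frac32\sum_tt^2$ are at most $\frac12M^3(1+1/M)^2$. The trapezoidal rule for a convex function gives $N\ge\frac25M^{5/2}\{1+5/(4M)\}$. The first factor is therefore at most $25/(8M^2)$.

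Taking expectations and using (1),
$$\mathbb V(S)\le\mathbb E(S-\bar\mu)^2\le\frac{25}{8M^2}\sum_tt\,\mathbb V(C_t)\le\frac{25}8\,\mathbb V(I). \qquad ∎$$

To allow for burn-in we need the law of the chain within a block. Let $V^*_t=\max_{i\le t}V_i$, and let $\mathcal G$ be the $\sigma$-field generated by $V_1^*,\dots,V_M^*$. Define the probability measure
$$\pi_v(dx)\propto W(x)\,\mathbf 1\{W(x)\le v\}\,\nu(dx).$$

**Lemma 2.** Given $\mathcal G$, the blocks are independent. The states in a block with record value $v$ form a stationary Markov chain with marginal law $\pi_v$ and a kernel that depends only on $v$. The variance of the average of $\varphi$ over $k$ consecutive states of this chain is nonincreasing in $k$. Given $V_M^*=v$, the variable $C_M$ has the law of this average with $k=M$.

*Proof.* The joint law of $(x,V)$ is $\nu(dx)\,W(x)v^{-2}\mathbf 1\{v\ge W(x)\}\,dv$. Hence a draw with $V=v$ has law $\pi_v$.

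Given $\mathcal G$, the pairs are independent, and each pair that is not a record is conditioned on $V<v$, where $v$ is the current record. From a state $x$ with $W(x)\le v$, the accepted moves therefore have kernel
$$\frac{W(x')}{\mathbb P(V<v)}\Big(\frac1{\max\{W(x),W(x')\}}-\frac1v\Big)_+\nu(dx').$$
The remaining probability stays at $x$. This kernel is reversible with respect to $\pi_v$. It is also positive semidefinite, because the bracketed factor equals
$$\int_0^v\mathbf 1\{W(x)\le s\}\,\mathbf 1\{W(x')\le s\}\,s^{-2}\,ds.$$

By the spectral theorem, the autocovariance $\gamma(\cdot)$ of $\varphi$ is nonincreasing. The variance of an average of $k$ states is $\mathbb E\gamma(|i-j|)$, with $i$ and $j$ independent and uniform on $\{1,\dots,k\}$. This is nonincreasing in $k$, because $|i-j|$ is stochastically increasing in $k$.

For the last claim, rotate the circle so that the largest $V$ comes first. ∎

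**Proof of Theorem 1(ii) and Theorem 2(i).** We split $\mathbb V(I)$ into three parts and use them to control $S-\mu_M$ and $\mu_M-\mathbb EI$.

*Step 1: the three parts.* Let $R_i$ be the survival function of $V$ evaluated at $V_i$. The $R_i$ are independent and uniform on $(0,1)$, and the records of $V$ are the running minima of $R$. Put
$$m(r)=\mathbb E(\varphi_1\mid R_1=r),\qquad R_t^*=\min_{i\le t}R_i.$$
By Lemma 2,
$$\bar I:=\mathbb E(I\mid\mathcal G)=\frac1n\sum_{t=B+1}^Mm(R_t^*),\qquad\mathbb E(C_M\mid R_M^*)=m(R_M^*).$$

Let $\rho=R_B^*$, with $\rho=1$ if $B=0$, and write $m_\rho(r)=m(\min(\rho,r))$. Let $\xi_t$ and $\xi'_u$ be independent of each other and of $\rho$, with densities $f_t$ and $f_u$, where $f_t(r)=t(1-r)^{t-1}$.

Conditionally on $\rho$, apply Lemma 1 to the last $n$ pairs, taking $F$ to be $m_\rho$ evaluated at the smallest $R$ in the sequence. This gives
$$\mathbb V(\bar I\mid\rho)=\frac1{2n^2}\sum_{t+u>n}\mathbb E\big[\{m_\rho(\xi_t)-m_\rho(\xi'_u)\}^2\mid\rho\big]=A_1+A_2.$$
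Here $A_1$ collects the terms with $\min(t,u)\le n/2$, and $A_2$ collects those with $t,u>n/2$.

Put $D_0=\mathbb E\,\mathbb V(I\mid\mathcal G)$, $D_1=\mathbb EA_1$ and $D_2=\mathbb EA_2$. Then
$$D_0+D_1+D_2\le\mathbb V(I). \tag{6}$$
We will repeatedly use the inequality
$$f_u\ge(u/n)f_n,\qquad u\le n. \tag{7}$$

*Step 2: the distance from $S$ to $\mu_M$.* The length $\ell$ of the last block is uniform on $\{1,\dots,M\}$ and independent of $R_M^*$. This block contributes $k=\min(\ell,n)$ states to $I$, and $k/n\ge\ell/M$. Since $\mathbb E(\ell/M)^2\ge1/3$, Lemma 2 gives
$$\mathbb E\,\mathbb V(C_M\mid R_M^*)\le3D_0.$$

The sum $A_2$ has at least $n^2/4$ terms. By (7), each of the expectations in it is at least $\frac12\mathbb V\{m_\rho(\xi_n)\mid\rho\}$. Hence
$$\mathbb E\,\mathbb V\{m(R_M^*)\mid R_1,\dots,R_B\}\le16D_2.$$
The variable $m(R_M^*)$ is symmetric in the $R_i$, and $n\ge B$. The same bound therefore holds when we condition on the last $n$ variables instead.

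For independent $Y$ and $Y'$, the Efron–Stein inequality states that the variance of a function of $(Y,Y')$ is at most the sum of its expected conditional variances given $Y$ and given $Y'$. Thus $\mathbb V\{m(R_M^*)\}\le32D_2$, and so $\mathbb V(C_M)\le3D_0+32D_2$.

Proposition 2 with $t=M$ gives $\mathbb E(\Gamma_M^2\mid\mathcal S_M)\le\frac54W_+^2$. By Cauchy–Schwarz, as in (5),
$$\mathbb E(S-\mu_M)^2\le\tfrac54\,\mathbb V(C_M)\le40(D_0+D_2). \tag{8}$$
Together with (6), this proves Theorem 1(ii).

*Step 3: the distance from $\mu_M$ to $\mathbb EI$.* Fix $\rho$ and let $\delta=m_\rho-\int m_\rho f_n$. Then $\mathbb EI-\mu_M=\mathbb E(\beta_1+\beta_2)$, where
$$\beta_1=\frac1n\sum_{t\le n/2}\int\delta f_t,\qquad\beta_2=\frac1n\sum_{n/2<t\le n}\int\delta f_t.$$
By (7) and Jensen's inequality,
$$\mathbb E\big[\{m_\rho(\xi_t)-m_\rho(\xi'_u)\}^2\mid\rho\big]\ge\frac un\int\delta^2f_t. \tag{9}$$
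Summing (9) over $t,u>n/2$ gives
$$A_2\ge\frac1{8n}\sum_{t>n/2}\int\delta^2f_t\ge\frac{\beta_2^2}{8}. \tag{10}$$

To bound $\beta_1$ we may assume $n\ge2$. Define
$$L(r)=\sum_{t\le n/2}f_t(r),\qquad J(r)=\sum_{t\le n/2}t\Big(1-\frac tn\Big)f_t(r).$$
Then $\beta_1=n^{-1}\int\delta L$. In $A_1$, each $t\le n/2$ is paired, in both orders, with the $t$ values $u>n-t$. So (9) gives $A_1\ge n^{-2}\int\delta^2J$.

The function $\delta$ is constant on $(\rho,1)$. Cauchy–Schwarz therefore yields
$$\beta_1^2\le A_1\Bigg\{\int_0^\rho\frac{L^2}{J}+\frac{\big(\int_\rho^1L\big)^2}{\int_\rho^1J}\Bigg\}, \tag{11}$$
where the last ratio is omitted if $\rho=1$. We bound the braces in three pieces.

* Let $p_t=\int_\rho^1f_t\le1$. With sums over $t\le n/2$, we have $(\sum p_t)^2\le2\sum tp_t\le4\int_\rho^1J$. So the last ratio in (11) is at most $4$.

* For every $r$, Cauchy–Schwarz gives $L^2/J\le2\sum_{t\le n/2}f_t/t\le n$. So the range $r\le24/n$ contributes at most $24$.

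* For $r>24/n$, we have $L\le r^{-2}$ and
$$J\ge\sum_{t=1}^\infty t^2\Big(1-\frac{2t}n\Big)(1-r)^{t-1}\ge\frac{2-\eta}{r^3},\qquad\eta=r+\frac{12}{nr}\le\frac32.$$
Since $1/(2-\eta)\le\frac12+\eta$, it follows that
$$\frac{L^2}{J}\le\frac1{2r}+1+\frac{12}{nr^2}.$$
So the range $24/n<r<\rho$ contributes at most $\frac12\log(1+n\rho)+\frac32$.

Hence $\beta_1^2\le A_1\{\frac12\log(1+n\rho)+30\}$. Because $\mathbb E\rho=1/(B+1)$, Jensen's inequality gives $\mathbb E\log(1+n\rho)\le\Lambda$. Taking expectations and using (10),
$$|\mathbb EI-\mu_M|\le\big\{(\tfrac12\Lambda+30)D_1\big\}^{1/2}+(8D_2)^{1/2}. \tag{12}$$

*Step 4: conclusion.* By (8), (12) and the triangle inequality in $L^2$,
$${\rm MSE}(S)^{1/2}\le(\sqrt{40}+\sqrt8)(D_0+D_2)^{1/2}+(\tfrac12\Lambda+30)^{1/2}D_1^{1/2}+|\mathbb EI-\tau|.$$
Since $(\sqrt{40}+\sqrt8)^2<84$, Cauchy–Schwarz and (6) give
$${\rm MSE}(S)\le(\tfrac12\Lambda+115)\{\mathbb V(I)+(\mathbb EI-\tau)^2\}. \qquad ∎$$

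**Proof of Theorem 3.** Rescale the weights so that $W=we^z$. The PMMH kernel $P$ is reversible with respect to $W\nu$. With inner products taken under this law, the spectral theorem gives the standard formula
$$v_{\rm PM}=2\sup_{f\in L^2}\{2\langle\psi,f\rangle-\langle f,f-Pf\rangle\}-\langle\psi,\psi\rangle.$$

(i) Put $b(s)=\mathbb E_\nu\min(W,s)$. Then
$$\langle f,f-Pf\rangle=\mathbb E_\nu\{f^2b(W)\}-\int_0^\infty\big[\mathbb E_\nu f\,\mathbf 1\{W>s\}\big]^2ds\le\mathbb E_\nu\{f^2b(W)\}.$$
Take $f=\psi\min\{W/b(W),k\}$ and let $k\to\infty$. This gives
$$v_{\rm PM}\ge\mathbb E_\nu\Big[\psi^2W^2\Big\{\frac2{b(W)}-\frac1W\Big\}\Big]. \tag{13}$$
The function $\min(we^z,s)$ is concave in $w$, and $\mathbb E_gw=1$. Hence $b\le a$, and
$$v_{\rm PM}\ge\mathbb E\{\psi^2w^2e^{2z}h(we^z)\}\ge c\,v_{\rm IS^2}.$$

For sharpness, fix $t>0$ and a small $\epsilon>0$. On $\{-1,0,1\}$ take
$$\varphi(\theta)=\theta,\qquad g(\pm1)=\frac\epsilon2,\qquad w(\pm1)=t,\qquad w(0)=\frac{1-\epsilon t}{1-\epsilon}.$$
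After any accepted move, the law of $\theta$ is symmetric about zero. Therefore $P^k\psi=\{1-b(W)/W\}^k\psi$, and summing the autocovariances shows that (13) is an equality.

As $\epsilon\to0$ we have $b\to a$ pointwise, and $b\ge a/2$ for small $\epsilon$. By concavity, $a(s)\ge a(1)\min(1,s)$. Dominated convergence now gives
$$\frac{v_{\rm PM}}{v_{\rm IS^2}}\to\frac{\mathbb E\{e^{2z}h(te^z)\}}{\mathbb Ee^{2z}}.$$
The infimum of this limit over $t$ is $c$. Since $h(s)\ge1/s$, the limit diverges as $t\to0$.

(ii) The bound $a(s)\le\min(1,s)$ gives $h\ge1$, so $c\ge1$. Next,
$$s\{1-a(s)\}\le\mathbb E\big[e^{2z}\mathbf 1\{e^z>s\}\big]\to0\qquad\text{as }s\to\infty.$$
It follows that
$$s\{h(s)-2\}=\frac{2s\{1-a(s)\}}{a(s)}-1$$
is bounded on $(0,\infty)$ and tends to $-1$ as $s\to\infty$. Hence $t\,\mathbb E[e^{2z}\{h(te^z)-2\}]\to-1$ as $t\to\infty$, and so $c<2$.

(iii) We have $a(s)\le\sqrt s\,\mathbb Ee^{z/2}=\sqrt s\,e^{-\sigma^2/8}$. If $s\le e^{\sigma^2/4}/4$, then $h(s)\ge1/a(s)\ge2$. Otherwise $h(s)\ge2-1/s\ge2-4e^{-\sigma^2/4}$. ∎
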